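# Finding a one-variable pattern from incomplete data: the boundary of tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a one-variable pattern consistent with positive and negative examples can be found efficiently, if the examples may contain unknown symbols. Sakamoto introduced three versions of this problem: extension (E, without unknown symbols), consistent extension (CE) and robust extension (RE). He proved RE NP-complete over three letters, and left open the binary case and the complexity of E and CE.

We prove that RE and CE are NP-complete over two letters, even with two positive examples, whereas E is in P. Let $n$ be the input size and $s$ the largest number of unknown symbols in one example. Over a fixed alphabet, RE and CE are in P when $s=O(\log n)$, and this threshold is optimal under the Exponential Time Hypothesis. With at least three positive examples, RE is solvable in time $2^s n^{O(1)}$ over every alphabet, and the base 2 is optimal under the Strong Exponential Time Hypothesis. The algorithms rest on the structure of the solution sets of one-variable word equations.

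## 1 Introduction.

A one-variable pattern is a string made of constants and occurrences of a variable $x$. Its language consists of the strings that result from replacing every $x$ by the same non-empty string of constants. A basic task in learning such languages is to find a pattern that agrees with given examples.

Angluin [1] solved this task for positive examples. She represented the patterns generating a sample by polynomially many automata, and so computed a descriptive one-variable pattern in polynomial time. Erlebach et al. [4] later gave a faster algorithm. Negative examples pose a further difficulty, because one must decide whether a union of these automata accepts all the candidates.

Ko and Tzeng [9] proved that consistency with positive and negative examples is $\Sigma_2^p$-complete when the number of variables is unrestricted. Ko, Marron and Tzeng [8] considered incomplete positive examples, and proved that the existence of a common $k$-variable pattern is NP-complete for each fixed $k\ge2$.

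Sakamoto [12] treated one variable, adapting a framework of Boros, Ibaraki and Makino [2]. His problem E is ordinary consistency. When examples contain unknown symbols, CE asks for consistency under some choice of their values, and RE for consistency under every choice. His main theorem states that RE is NP-complete over three letters. His report leaves four questions open:

- whether two letters suffice for this hardness;
- what the complexity of E is;
- whether CE is harder than its restriction RCE, where only negative examples are incomplete;
- how to find an optimal hypothesis when no consistent one exists.

We answer these questions and replace the hardness theorem by upper and lower bounds. Section 3 shows that E and RCE are in P, and that a pattern with the fewest errors on complete data can be found in polynomial time. Section 4 shows that CE is NP-complete over two letters with only three examples. Section 5 contains our main theorem. It gives the NP-completeness of RE over two letters, and it bounds the complexity of RE from both sides in terms of the number of unknown symbols per example.

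The main external tool is a theorem of Nowotka and Saarela [11]: a one-variable word equation with finitely many solutions has at most three. We deduce that a non-empty intersection of any number of Angluin's automata is already the intersection of at most four of them. This makes it possible to handle negative examples by counting.

## 2 Preliminaries.

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, and let $x$ and $\star$ be two further symbols. For a string $w$, we write $|w|$ for its length, $w[i]$ for its $i$-th symbol, and $w[i,j]$ for $w[i]\cdots w[j]$. A non-empty string is *primitive* if it is not a power of a shorter string. The infinite string $www\cdots$ is denoted by $w^\omega$.

A *pattern* is a string $\pi\in(\Sigma\cup\{x\})^+$. As in [12], it need not contain $x$. We write $\pi(u)$ for the result of replacing every $x$ by $u$. The pattern *generates* the strings in
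$$L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}.$$

An *example* is a string $v\in(\Sigma\cup\{\star\})^+$. It is *complete* if it contains no $\star$. A *completion* of $v$ is obtained by replacing each $\star$ independently by a letter of $\Sigma$. We say that $\pi$ *meets* $v$ if it generates some completion of $v$, and that $\pi$ *covers* $v$ if it generates all of them.

**Definition 1** Let $\mathcal P$ and $\mathcal N$ be disjoint finite sets of positive and negative examples. A *robust extension* is a pattern that covers every member of $\mathcal P$ and meets no member of $\mathcal N$. A *consistent extension* is a pattern that meets every member of $\mathcal P$ and covers no member of $\mathcal N$. The problems RE and CE ask whether a robust or a consistent extension exists, respectively. The problem E is their common restriction to complete examples, and RCE is the restriction of CE to complete positive examples.

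Different examples are completed independently, so these are the problems of [12]. Throughout, $n$ is the total length of the examples plus $|\Sigma|$, and $s$ is the largest number of $\star$ in a single example. The alphabet is part of the input unless it is said to be fixed.

If $\mathcal P=\emptyset$, then $x^{n+1}$ is a solution to every one of these problems. We therefore assume $\mathcal P\ne\emptyset$, so that every solution has length at most $n$.

**Lemma 1** (Sakamoto [12, Lemmas 1 and 2 and their proofs]) Whether $\pi$ meets $v$, and whether $\pi$ covers $v$, can be decided in polynomial time. If $\pi$ covers an incomplete example, then $x$ occurs exactly once in $\pi$.

For the last assertion, note that an incomplete example has two completions differing in exactly one position. If $\pi$ has $j$ occurrences of $x$, then two strings of equal length in $L(\pi)$ differ in a multiple of $j$ positions.

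By Lemma 1, all four problems are in NP. Also, solutions with exactly one $x$ can be searched for in polynomial time. For RE and RCE, such a solution has the form $\alpha x\beta$, where $\alpha$ is a prefix and $\beta$ a suffix of any one fixed completion of a positive example.

For patterns $\pi$ and $\rho$, put
$$\mathrm{Sol}(\pi,\rho)=\{u\in\Sigma^*\mid \pi(u)=\rho(u)\}.$$
We use three published facts about these sets.

**Proposition 1** Let $\pi\ne\rho$ and $S=\mathrm{Sol}(\pi,\rho)$.

(a) If $S$ is finite, then $|S|\le3$ (Nowotka and Saarela [11, Theorem 25]).

(b) If $S$ is infinite, then $S=(pq)^*p$ for some $p,q\in\Sigma^*$ with $pq$ primitive (Laine and Plandowski [10]; see [11, Theorem 6]).

(c) If $pq$ is primitive and $S$ contains two members of $(pq)^+p$, then $(pq)^+p\subseteq S$ (Dąbrowski and Plandowski [3]; see [11, Lemma 7]).

Our time lower bounds use two standard hypotheses [6, 7]. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $r$ variables cannot be solved in time $2^{\delta r}$ times a polynomial. It implies the same statement for 3-colorability of graphs with $r$ vertices [7]. The Strong Exponential Time Hypothesis (SETH) implies that there is no $\epsilon>0$ for which CNF-SAT can be solved in time $(2-\epsilon)^r$ times a polynomial.

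## 3 Solving E in polynomial time.

We show that all the ways in which patterns classify a given set of strings can be listed in polynomial time. Following Angluin [1], we first divide the patterns into groups.

**Definition 2** A pattern containing $x$ has *type* $\tau=(c,j,f)$ if it has $c$ constants and $j$ occurrences of $x$, and $f$ constants precede the first $x$. For a non-empty finite set $A\subseteq\Sigma^+$, let $F_\tau(A)$ be the set of patterns of type $\tau$ that generate every member of $A$.

Patterns of length at most $n$ have at most $n^3$ types. If $\pi$ has type $(c,j,f)$ and $\pi(u)=w$, then $u$ has length $\ell_w=(|w|-c)/j$ and equals
$$u_w=w[f+1,f+\ell_w].$$
Thus the substitution depends only on $w$ and the type. Distinct strings generated by one pattern have distinct substitutions.

The next lemma is a restatement of Angluin's construction.

**Lemma 2** Given $\tau$, $A$ and $\alpha\in(\Sigma\cup\{x\})^*$, the members of $F_\tau(A)$ with prefix $\alpha$ can be counted in polynomial time. The members of $F_\tau(A)$ can be listed without repetition, with polynomial delay and in polynomial space.

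**Proof.** If some $\ell_w$ with $w\in A$ is not a positive integer, then $F_\tau(A)$ is empty. Otherwise take the states $(i,k)$ with $0\le i\le c$ and $0\le k\le j$, and the following transitions between them.

- A letter $a$ leads from $(i,k)$ to $(i+1,k)$ if $w[i+k\ell_w+1]=a$ for all $w\in A$.
- The variable leads from $(i,k)$ to $(i,k+1)$ if, for all $w\in A$, the string $u_w$ occurs in $w$ at position $i+k\ell_w+1$. When $k=0$ we also require $i=f$.

The paths from $(0,0)$ to $(c,j)$ spell exactly the members of $F_\tau(A)$. The automaton is deterministic and acyclic. Hence we can count by dynamic programming, and list by depth-first search after deleting the states from which $(c,j)$ is unreachable. □

Both of our algorithms depend on the following dichotomy.

**Lemma 3** Let $F$ be a set of patterns. Suppose that $u_1,u_2,u_3$ are distinct strings and that each map $\pi\mapsto\pi(u_i)$ is constant on $F$. Then for every $u\in\Sigma^+$, the map $\pi\mapsto\pi(u)$ is constant or injective on $F$.

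**Proof.** We may assume that $u\notin\{u_1,u_2,u_3\}$ and that $\pi(u)=\pi'(u)$ for two distinct $\pi,\pi'\in F$. Then $\mathrm{Sol}(\pi,\pi')$ contains the four strings $u,u_1,u_2,u_3$. By Proposition 1(a) and (b), it equals $(pq)^*p$ with $pq$ primitive. At least two of the $u_i$ therefore lie in $(pq)^+p$.

Let $\rho,\rho'$ be any two distinct members of $F$, and put $S=\mathrm{Sol}(\rho,\rho')$. We must show $u\in S$. Since $S$ contains all the $u_i$, Proposition 1(c) gives $(pq)^+p\subseteq S$. This settles every case except $u=p$.

If $u=p$, then $p$ is non-empty. By Proposition 1(b), $S=(p'q')^*p'$ with $p'q'$ primitive. The strings $(pq)^\omega$ and $(p'q')^\omega$ have arbitrarily long common prefixes, so they are equal. Primitivity gives $pq=p'q'$. Now $pqp\in S$, so $pqp=(pq)^kp'$ for some $k$. We have $k\ge1$ because $|pqp|>|pq|\ge|p'|$. Cancelling $pq$ yields $p=(pq)^{k-1}p'\in S$. □

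**Lemma 4** If $F_\tau(A)\ne\emptyset$, then $F_\tau(A)=F_\tau(B)$ for some $B\subseteq A$ with $1\le|B|\le4$.

**Proof.** Assume $|A|>4$. Let $B_0$ consist of any three members of $A$, and put $F=F_\tau(B_0)$. The substitutions of these three members are distinct, so Lemma 3 applies to $F$. For each $w\in A$, the set
$$F_\tau(B_0\cup\{w\})=\{\pi\in F\mid\pi(u_w)=w\}$$
contains $F_\tau(A)$ and is therefore non-empty. By Lemma 3 it is $F$ or a singleton. If it is $F$ for every $w$, take $B=B_0$. Otherwise it is a singleton for some $w$, and we take $B=B_0\cup\{w\}$. □

For a finite set $W\subseteq\Sigma^+$, we call $L(\pi)\cap W$ the *trace* of $\pi$ on $W$.

**Theorem 1** Given a finite set $W\subseteq\Sigma^+$, one can compute in polynomial time a list $R$ of patterns with the following property. For every pattern $\pi$, some $\rho\in R$ has the same trace on $W$ as $\pi$. If this trace is non-empty, $\rho$ can be chosen with as many occurrences of $x$ as $\pi$.

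**Proof.** Let $n$ be the size of the input. Put $x^{n+1}$ into $R$ to represent the empty trace. Put every member of $W$ into $R$ to represent the patterns without $x$. Every remaining pattern with a non-empty trace has one of at most $n^3$ types, and we treat each type $\tau$ separately.

For every $B\subseteq W$ with $1\le|B|\le4$ and $F_\tau(B)\ne\emptyset$, compute
$$\overline B=\{w\in W\mid\text{every member of }F_\tau(B)\text{ generates }w\}.$$
This is possible by Lemma 2, since $w\in\overline B$ if and only if $|F_\tau(B\cup\{w\})|=|F_\tau(B)|$. Let $\mathcal C$ be the family of the distinct sets $\overline B$. It has at most $|W|^4$ members, all non-empty.

*Claim: Every non-empty trace $T$ of a pattern $\pi$ of type $\tau$ belongs to $\mathcal C$.*

Indeed, $\pi\in F_\tau(T)$, so Lemma 4 gives $B\subseteq T$ with $1\le|B|\le4$ and $F_\tau(B)=F_\tau(T)$. This equality implies $T\subseteq\overline B$. Since $\pi\in F_\tau(B)$, we also have $\overline B\subseteq L(\pi)\cap W=T$. The claim follows.

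We now apply Möbius inversion on $\mathcal C$. For $T\in\mathcal C$ and a string $\alpha$, let $g_\alpha(T)$ be the number of members of $F_\tau(T)$ with prefix $\alpha$. Let $e_\alpha(T)$ be the number of those whose trace is exactly $T$. By the claim,
$$e_\alpha(T)=g_\alpha(T)-\sum_{T'\in\mathcal C,\ T'\supsetneq T}e_\alpha(T').$$
Lemma 2 supplies the values $g_\alpha(T)$, which have polynomially many bits. For any given $\alpha$, we can thus compute all $e_\alpha(T)$ in polynomial time, in order of decreasing $|T|$.

Taking $\alpha$ empty shows which members of $\mathcal C$ are traces. For each such $T$, extend $\alpha$ one symbol at a time while keeping $e_\alpha(T)>0$. After at most $n$ steps, $\alpha$ is a pattern of type $\tau$ with trace $T$. Add it to $R$. □

**Corollary 1** E and RCE are in P. Given complete examples, a pattern that misclassifies the fewest of them can be found in polynomial time.

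**Proof.** Apply Theorem 1 to the set $W$ of complete examples. For E and for the minimization problem, it suffices to test the members of $R$.

For RCE, first try the patterns with exactly one $x$, as in Section 2. Any other solution has a non-empty trace on $W$. So some $\rho\in R$ has the same trace, and its number of occurrences of $x$ is also different from one. By Lemma 1, $\rho$ covers no incomplete example. Hence $\rho$ is a solution too, and testing the members of $R$ finds it. □

**Corollary 2** RE and CE can be solved in time $(n|\Sigma|^s)^{O(1)}$.

**Proof.** Let $W$ be the set of all completions of all examples. Its total length is at most $n|\Sigma|^s$. The trace of a pattern on $W$ determines which examples it meets and which it covers. Apply Theorem 1 and test the members of $R$. □

The parameter $s$ counts the unknown symbols in one example. Their total number in the sample is not restricted.

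## 4 Separating CE from E.

We next show that a single incomplete positive example makes the problem hard. The positions of the occurrences of $x$ will encode a coloring of a graph. Fix two letters $a,b\in\Sigma$.

Let $G$ be a simple graph with at least one edge and with vertices $1,\dots,p$. We may assume that $p$ is prime, by adding isolated vertices that at most double their number. Put $K=6p$, and write each edge as an ordered pair.

Let $D=(e_1,\dots,e_g)$ be a non-empty list of edges. Choose the least $K'\ge K$ such that
$$\lambda=2K+K'+3g+3$$
is prime. By Bertrand's postulate, $\lambda=O(p+g)$. For each vertex $k$, define a string $Y_k$ of length $3g+2$ as follows. For each edge $e_i=(k,k')$, set $Y_k[3i]=a$ and $Y_{k'}[3i]=b$. All other symbols of the strings $Y_k$ are $\star$. Put
$$B_k=a^K\,Y_k\,a^K\,{\star}{\star}\,b^{K'}\,{\star}{\star},\qquad z_D=B_1B_2\cdots B_p.$$
Each block $B_k$ has length $\lambda+3$.

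**Lemma 5** Let $\mathcal D$ be a partition of the edges of $G$ into non-empty lists. Then
$$\mathcal P=\{a^{3p}\}\cup\{z_D\mid D\in\mathcal D\},\qquad\mathcal N=\{a^{3p+1}\}$$
have a consistent extension if and only if $G$ is 3-colorable. This remains true if any strings $a^{3p+tp}$ with $t\ge1$ are added to $\mathcal P$.

**Proof.** Let $\chi$ be a proper coloring with colors $0,1,2$, and put
$$\pi=\prod_{k=1}^p a^{\chi(k)}\,x\,a^{2-\chi(k)}.$$
This pattern generates $a^{3p+tp}$ for all $t\ge0$, and it does not generate $a^{3p+1}$.

Given $D=(e_1,\dots,e_g)$, choose $y\in\{a,b\}^{3g}$ with $y[3i-\chi(k)]=a$ and $y[3i-\chi(k')]=b$ for each $e_i=(k,k')$. This is possible because $\chi$ is proper and different edges use disjoint triples of positions. Let $u=a^Kya^{K+2}b^{K'+2}$. For each $c\in\{0,1,2\}$,
$$a^cua^{2-c}=a^K\,(a^cya^{2-c})\,a^K\,(a^cb^{2-c})\,b^{K'}\,(b^ca^{2-c}).$$
For $c=\chi(k)$ this is a completion of $B_k$. Hence $\pi$ meets $z_D$.

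Conversely, let $\pi$ be a consistent extension with $j$ occurrences of $x$, and fix $D\in\mathcal D$. The pattern generates strings of lengths $3p$ and $3p+p\lambda$. Therefore $1\le j\le3p<\lambda$ and $j$ divides $p\lambda$, so $j\in\{1,p\}$. If $j=1$, then $\pi$ generates $a^{3p+1}$ along with $a^{3p}$. Thus $j=p$.

Write $\pi(a^d)=a^{3p}$, and let $o_k$ be the number of symbols preceding the $k$-th substituted copy of $a^d$. Put
$$\delta_k=o_k-3(k-1).$$
Then $|\delta_k|<3p$, and $\delta_k$ does not depend on $D$. We show that $k\mapsto\delta_k$ is a proper coloring with at most three values.

Let $\pi(u)$ be a completion of $z_D$. Then $|u|=d+\lambda$, and the $k$-th substituted copy of $u$ is preceded by
$$o_k+(k-1)\lambda=(k-1)(\lambda+3)+\delta_k$$
symbols. Consequently,
$$B_k[i]\in\{\star,\ u[i-\delta_k]\}\qquad\text{for }3p\le i\le\lambda-3p.\tag{1}$$
Let $h=2K+3g+2$ be the last position of the second factor $a^K$ in a block. All positions from $K$ to $h+3$ lie in the range of (1).

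Suppose that $\Delta=\delta_k-\delta_{k'}\ge3$ for some $k,k'$. Since $\Delta<K$, we have $B_{k'}[h+3-\Delta]=a$, while $B_k[h+3]=b$. By (1), both letters equal $u[h+3-\delta_k]$, a contradiction. So the integers $\delta_k$ take at most three values.

Finally, let $e_i=(k,k')$ be an edge in $D$. By (1), $u[K+3i-\delta_k]=a$ and $u[K+3i-\delta_{k'}]=b$, so $\delta_k\ne\delta_{k'}$. Every edge lies in some $D\in\mathcal D$, and hence the coloring is proper. □

**Theorem 2** Over every fixed alphabet with at least two letters, CE is NP-complete, even with two positive examples and one negative example, of which only one is incomplete. Under ETH, there is a $\delta>0$ such that CE over this alphabet cannot be solved in time $2^{\delta s}n^{O(1)}$.

**Proof.** The construction takes polynomial time, and 3-colorability is NP-complete [5]. For the first assertion, put all edges into one list. For the second, put each edge into its own list. Each block then has at most nine unknown symbols, so $s\le9p$. □

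By Corollary 1, CE is therefore harder than E and RCE unless P = NP.

Neither number of examples in Theorem 2 can be lowered, unless P = NP. Without negative examples, $x$ is a solution. With one positive example $v$, a solution exists exactly when some completion of $v$ is not a member of $\mathcal N$, since that completion is itself a solution. It suffices to try at most $|\mathcal N|+1$ completions.

## 5 Determining the difficulty of RE.

We begin with a reduction over two letters. As in Sakamoto's reduction [12, Lemma 3], a clause becomes a negative example in which the irrelevant variables are masked by $\star$. That reduction needs dividing symbols and two positions per variable. Ours fixes the number of occurrences of $x$ instead, and uses one position per variable. This saving is what makes the time lower bound tight.

Let $\Phi$ be a CNF formula in variables $y_1,\dots,y_r$, with no clause containing complementary literals. Let $0\le k\le r$, and put $m=r+1$ and $j=k+1$. For a clause $C$, define $v_C$ of length $r$ by
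$$v_C[i]=\begin{cases}a&\text{if }y_i\in C,\\ b&\text{if }\bar y_i\in C,\\ \star&\text{otherwise.}\end{cases}$$
Take $\mathcal P=\{a^m,a^{m+j}\}$, and let $\mathcal N$ consist of

(i) $a^i$, for $1\le i<m+j$ with $i\ne m$;

(ii) $a\,{\star}^{i-1}\,b\,{\star}^{r-i}$, for $1\le i\le r$;

(iii) $b\,v_C$, for every clause $C$.

For this instance $s\le r$.

**Lemma 6** These examples have a robust extension if and only if $\Phi$ has a satisfying assignment with exactly $k$ true variables. This remains true if any strings $a^{m+tj}$ with $t\ge2$ are added to $\mathcal P$.

**Proof.** A pattern $\pi$ generating both positive examples lies in $\{a,x\}^+$ and contains $x$. Let it have length $m'$ and $j'$ occurrences of $x$. The powers of $a$ that it generates are the strings $a^{m'+tj'}$ with $t\ge0$. Thus $m'\le m$ and $j'$ divides $j$. Avoiding (i) forces first $m'=m$ and then $j'=j$. Conversely, every pattern in $\{a,x\}^m$ with $j$ occurrences of $x$ avoids (i) and generates all $a^{m+tj}$ with $t\ge0$.

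Consider such a pattern $\pi$. The examples (ii) and (iii) have length $m$ and contain $b$. The only member of $L(\pi)$ with these two properties is $\pi(b)$. Hence $\pi$ meets no example in (ii) exactly when it begins with $x$.

The patterns that remain correspond bijectively to the assignments with $k$ true variables, where $y_i$ is true if and only if $\pi[i+1]=x$. The string $\pi(b)$ is a completion of $b\,v_C$ exactly when this assignment falsifies $C$. □

For the matching algorithm we cannot afford to inspect all $|\Sigma|^s$ completions of an example. The next lemma avoids this by applying Lemma 3 to binary projections.

**Lemma 7** Let $\mathcal P\subseteq\Sigma^+$ have at least three members, and let $F=F_\tau(\mathcal P)$. Let $v$ be an example with at most $s$ unknown symbols. Then either every member of $F$ meets $v$, or at most $|\Sigma|2^s$ members do.

**Proof.** Assume $|F|\ge2$, and let $u_1,u_2,u_3$ be the substitutions of three members of $\mathcal P$.

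We first show that their lengths are distinct. Take two distinct members of $F$ and cancel their longest common prefix. The remainders have the same positive length and the same number of occurrences of $x$. They start with different symbols, and they agree when $u_1$ is substituted. So one starts with $x$, and the other with $\gamma x$ for some $\gamma\in\Sigma^+$. Each $u_i$ is then a prefix of $\gamma u_i$, and hence of $\gamma^\omega$. The $u_i$ are distinct, so their lengths are distinct.

For $c\in\Sigma$, let $h_c$ be the morphism that maps $c$ to $1$, every other letter to $0$, and $x$ to $x$. Then
$$h_c(\pi(u))=h_c(\pi)\bigl(h_c(u)\bigr).\tag{2}$$
The map $h_c$ is injective on $F$. Indeed, $h_c(\pi)$ determines the positions of $x$ in $\pi$, and the constants can then be read from the common string $\pi(u_1)$.

The three strings $h_c(u_i)$ are distinct because their lengths are. By (2), all patterns in $h_c(F)$ agree on each of them. Lemma 3 over the alphabet $\{0,1\}$ now gives the following.

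*Claim: For every $c\in\Sigma$ and $u\in\Sigma^+$, the map $\rho\mapsto h_c(\rho(u))$ is constant or injective on $F$.*

Suppose that some member of $F$ does not meet $v$. For each $\pi\in F$ that meets $v$, choose $u$ such that $\pi(u)$ is a completion of $v$. The map $\rho\mapsto\rho(u)$ is not constant on $F$, since otherwise every member would meet $v$. So we can choose a letter $c$ for which $\rho\mapsto h_c(\rho(u))$ is not constant. By the claim, this map is injective. Give $\pi$ the label
$$\bigl(c,\ h_c(\pi(u))\bigr).$$
For each $c$, the completions of $v$ have at most $2^s$ images under $h_c$. Thus there are at most $|\Sigma|2^s$ labels.

It remains to show that labels are not shared. Suppose that $\pi$ and $\pi'$, with chosen substitutions $u$ and $u'$, receive the same label. The patterns have the same type and $|\pi(u)|=|\pi'(u')|$. So the first substituted copies of $u$ and $u'$ occupy the same positions, and $h_c(u)=h_c(u')$. By (2),
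$$h_c(\pi'(u))=h_c(\pi'(u'))=h_c(\pi(u)).$$
Injectivity gives $\pi'=\pi$. □

We can now state the main theorem.

**Theorem 3**

(a) Over every fixed alphabet with at least two letters, RE is NP-complete, even with exactly two positive examples, both complete.

(b) RE can be solved in time $(n|\Sigma|^s)^{O(1)}$. If $|\mathcal P|\ne2$, it can be solved in time $2^sn^{O(1)}$ and polynomial space, even when $\Sigma$ is part of the input.

(c) Fix an alphabet with at least two letters, and fix the number of positive examples to be any integer at least two. Under SETH, there is no $\epsilon>0$ for which RE can be solved on these instances in time $(2-\epsilon)^sn^{O(1)}$.

**Proof.** (a) We reduce from Independent Set [5]. Given a graph and a number $k$, take the clause $\bar y_i\vee\bar y_{i'}$ for each edge $\{i,i'\}$, and apply Lemma 6.

(b) The first bound is Corollary 2. For the second we distinguish three cases.

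*Case 1.* Some positive example is incomplete. By Lemma 1, a solution has exactly one $x$. We try all candidates as in Section 2.

*Case 2.* $\mathcal P=\{w\}$ with $w$ complete. If $w$ is a completion of a negative example, there is no solution. Otherwise $w$ itself is a solution.

*Case 3.* $\mathcal P$ consists of at least three complete strings. Every solution contains $x$ and so belongs to $F_\tau(\mathcal P)$ for one of at most $n^3$ types $\tau$. Put
$$M=|\mathcal N|\cdot|\Sigma|\cdot2^s+1.$$
For each type, use Lemma 2 to list $M$ members of $F_\tau(\mathcal P)$, or all of them if there are fewer. Accept if a listed pattern meets no negative example. Each pattern is tested by Lemma 1 and then discarded, so the time and space bounds hold.

An accepted pattern is a robust extension. Suppose that no listed pattern of type $\tau$ is accepted. If all of $F_\tau(\mathcal P)$ was listed, there is no solution of this type. Otherwise each of $M$ distinct patterns meets a negative example. Then some $v\in\mathcal N$ is met by more than $|\Sigma|2^s$ of them. By Lemma 7, every member of $F_\tau(\mathcal P)$ meets $v$, and again there is no solution of this type.

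(c) Given a CNF formula with $r$ variables, apply Lemma 6 for each $k=0,\dots,r$. Add positive examples $a^{m+tj}$ until their number is the required one. Each of these $r+1$ instances has polynomial size and $s\le r$. An algorithm as in (c) would thus decide satisfiability in time $(2-\epsilon)^r$ times a polynomial. □

Combining our bounds locates the amount of missing data that can be tolerated.

**Corollary 3** Fix an alphabet with at least two letters and a function $\sigma$. Restrict RE and CE to the instances with $s\le\sigma(n)$.

(a) If $\sigma(n)=O(\log n)$, both problems are solvable in polynomial time.

(b) If $\sigma(n)/\log n\to\infty$, then under ETH neither problem is solvable in polynomial time.

**Proof.** Part (a) follows from Corollary 2.

For (b), suppose that one of the restricted problems is solvable in time $O(n^d)$. Fix $\epsilon>0$, and choose $n_0$ such that $\sigma(n)\ge(\log_2n)/\epsilon$ for all $n\ge n_0$. For RE, take the instances of Lemma 6 for a 3-CNF formula and $k=0,\dots,r$, where $s\le r$. For CE, take the instance of Lemma 5 with one edge per list, where $s\le9p$.

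Both lemmas allow us to add a long positive example without changing the answer. Add the shortest permitted one of length at least $\max(n_0,2^{\epsilon s})$. The new instance satisfies the restriction, so it can be solved in time $2^{d\epsilon s}$ times a polynomial in the original size. Since $\epsilon$ is arbitrary and $d$ is fixed, this contradicts ETH for 3-SAT or for 3-colorability. □

The optimal base of the exponential is not settled here for CE, or for RE with exactly two positive examples. Over a fixed alphabet, our bounds in these cases agree only up to a constant factor in the exponent. Another question is whether Theorem 1 holds for every fixed number of variables. Our method would require an analogue of Lemma 4 for word equations in several unknowns.
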